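\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\usepackage{algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}
\title{Adversarial Robust Regression\\ up to the Computational Breakdown Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear regression in dimension $d$ with subGaussian covariates of unknown covariance and noise with a finite absolute moment, when an adversary replaces a fraction $\eps$ of the observations. Earlier efficient estimators that use about $d$ observations need $\eps\kappa$ to be below a small unspecified constant, where $\kappa$ is the condition number. We give a polynomial-time estimator that uses $O(d)$ observations and works up to an explicit threshold. A low-degree lower bound shows that, for Gaussian covariates and every $\kappa$, the threshold is exact for sample sizes up to $d^{2-o(1)}$. For $\kappa=1$ it is about $0.2615$. For Gaussian covariates we also find the exact threshold for sample sizes between $d^m$ and $d^{m+1}$, for every $m$.
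\end{abstract}

\section{Introduction}
Let $(x_i,\xi_i)\in\R^d\times\R$, $i=1,\dots,n$, be independent copies of a pair $(x,\xi)$. We observe $(X_i,y_i)_{i=1}^n$, where
\begin{align}\label{model}
X_i=x_i,\qquad y_i=x_i^\top\beta^*+\xi_i\qquad\text{for } i\in\cI=\{1,\dots,n\}\setminus\cO .
\end{align}
An adversary who has seen the whole sample chooses the set $\cO$, with $|\cO|\le\eps n$, and the observations indexed by it. The level $\eps\in\{0\}\cup[1/n,1/2)$ is known. The vector $x$ is centered and has an unknown covariance $\Sigma$ with extreme eigenvalues $\lambda_{\max}$ and $\lambda_{\min}>0$. We put $\kappa=\lambda_{\max}/\lambda_{\min}$ and $\|v\|_\Sigma^2=v^\top\Sigma v$.

For $L$-subGaussian $x$ and $\E|\xi|\le\sigma$, Sasai and Fujisawa \cite{SF}, building on \cite{PJL}, obtained the bound
\begin{align}\label{SFbound}
\|\hat\beta-\beta^*\|_2\le c(L,\sigma)\sqrt{\frac{\kappa}{\lambda_{\min}}}\left(\sqrt{\frac{r_\Sigma+\log(1/\delta)}{n}}+\sqrt\eps\right),\qquad r_\Sigma=\frac{\tr\Sigma}{\lambda_{\max}},
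\end{align}
for a weighted Huber estimator. Their theorem needs the right-hand side to be small compared with $\lambda_{\max}^{-1/2}$. For $\sigma$ of order one, this forces $\eps\kappa^2\le c$ for a small constant $c$, and $n\gtrsim d$. The same restriction on $\eps$ appears in \cite{CAT}. It was relaxed to $\eps\kappa\le c$, with prediction error $O(\sigma\sqrt{\eps\kappa})$, in \cite{JLST} for sample sizes quadratic in $d$, and in \cite{ABCS} for Gaussian covariates and $\tilde O(d/\eps^4)$ observations.

Sum-of-squares methods remove $\kappa$ \cite{KKM,BP,DHPT}. For isotropic Gaussian covariates they even tolerate a majority of outliers if a list may be returned \cite{KKK,RY}. For constant $\eps$, however, they use at least $d^2$ observations. Computational lower bounds are given in \cite{DKS,ABCS} with unspecified constants, and in \cite{DKPPS} for a majority of outliers. Exact breakdown points of efficient methods are known for mean estimation, where $1/2$ is attained \cite{ZJS}, and for $\ell_1$ regression with uncorrupted Gaussian covariates, where the value is $0.239\ldots$ \cite{DMT}. To our knowledge, the largest $\eps$ that can be handled efficiently in \eqref{model} with $O(d)$ observations was not known, even for $x\sim N(0,I)$.

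We determine this level. Let $g\sim N(0,1)$, let $p_0,p_1,\dots$ be the orthonormal Hermite polynomials, and put $K_m(t)=\sum_{j=0}^mp_j(t)^2$. Thus $K_1(t)=1+t^2$. For a random variable $Z\ge0$ with quantile function $Q_Z$, put
\begin{align}
T_\eps(Z)=\int_0^{1-\eps}Q_Z(u)\,du=\int_0^\infty\big(\Prob(Z>b)-\eps\big)_+\,db .
\end{align}
This is the part of $\E Z$ that remains when the top $\eps$ of the mass is deleted. Define
\begin{align}
\eps_m(\kappa)=\sup\left\{\eps\in[0,1/2):\ T_\eps\big(K_m(g/\sqrt\kappa)\big)>1\right\}.
\end{align}
The following theorem summarizes Section \ref{sec:result} informally.

\begin{theorem}\label{t:informal}
\begin{itemize}
\item[(a)] Let $x$ be subGaussian with variance proxy $\Lambda$ and let $\E|\xi|\le\sigma$. Suppose that $\beta^*$ is identifiable at level $\eps$ and that $\eps\Lambda<\min_{\|v\|_2=1}T_\eps((x^\top v)^2)$, both with a fixed margin. If $n\gtrsim d+\log(1/\delta)$, a polynomial-time estimator satisfies, with probability at least $1-\delta$,
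\begin{align}\label{ourbound}
\|\hat\beta-\beta^*\|_\Sigma\le C\sigma\left(\sqrt{\frac{d+\log(1/\delta)}{n}}+\sqrt{\eps\kappa}\right).
\end{align}
For Gaussian $x$, this covers every $\eps<\eps_1(\kappa)$.
\item[(b)] For Gaussian $x$ and fixed $m$, $\kappa$ and $\eps<\eps_m(\kappa)$, error $O(\sigma)$ is attained in polynomial time from $\tilde O(d^m)$ observations.
\item[(c)] For fixed $\eps\in(\eps_m(\kappa),1/2)$ and $n\le d^{m+1-\Omega(1)}$, any estimator with error $O(\sigma)$ for Gaussian $x$ solves a testing problem on which polynomials of degree $d^{\Omega(1)}$ fail.
\end{itemize}
\end{theorem}

The breakdown point is therefore a step function of $\log n/\log d$. Some values of $\eps_m(\kappa)$ follow, with decimals rounded.
\begin{center}
\begin{tabular}{c|cccccc}
$m$ & $1$&$2$&$3$&$4$&$5$&$\ge6$\\\hline
$\kappa=1$ & $0.262$&$0.359$&$0.431$&$0.481$&$1/2$&$1/2$\\
$\kappa\to\infty$ & $(1-o(1))/\kappa$&$1/3$&$1/3$&$7/15$&$7/15$&$1/2$
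\end{tabular}
\end{center}

\begin{remark}
Since $d\le\kappa r_\Sigma$, \eqref{ourbound} implies \eqref{SFbound}. The order $\sqrt{\eps\kappa}$ already appears in \cite{JLST,ABCS}; our contribution is the exact range of $\eps$. Part (c) is evidence in the low-degree model and not an unconditional hardness result. It applies even when $\Sigma=I$ is known. For constant $\eps$, it also answers negatively, in that model, the question of \cite{ABCS} whether $\tilde O(d\eps^2\kappa^2)$ observations suffice when $\eps\kappa$ is large.
\end{remark}

The function $1/K_m$ is the classical Christoffel function. It bounds the mass that a law with $2m$ Gaussian moments can put on one point, and it was used for robust halfspace learning in \cite{Li}. In our problem, when the current error is large, the residual of a clean observation almost determines its coordinate along the error. Given the residual, the clean observations thus form an atom in an unknown direction. Above the threshold the adversary can hide this atom. Below it, the extremal polynomial of the Christoffel problem exposes the atom.

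Several ingredients come from earlier work. Downweighting by scores is the filter of \cite{DKK16}. Filtering along many directions at once, and searching over the few that remain, is an idea of \cite{DKK18}. Minimum-norm solutions of convex relaxations are used for rounding in \cite{HS,KKK,RY}. Trying candidate directions and checking the residuals resembles the moment descent of \cite{LL}, and our check is a variant of least median of squares \cite{Rou}. Matching moments conditionally on the response is due to \cite{DKS}; see also \cite{DKPPS,ABCS}.

Section \ref{sec:method} describes the estimator and Section \ref{sec:result} contains the theorems. Section \ref{sec:key} lists the propositions from which Section \ref{sec:main} derives them. The propositions are proved in Section \ref{sec:proofs}.

\section{Method}\label{sec:method}
For $\beta\in\R^d$, write $r_i=y_i-X_i^\top\beta$ and $\Delta=\beta^*-\beta$. Let $\gamma$ be the margin in Assumption \ref{a:2} below, and define the residual scale
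\begin{align}
S(\beta)=\sigma+\min\big\{b\ge0:\ \#\{i:|r_i|>b\}\le(\eps+\gamma/2)n\big\}.
\end{align}
Algorithm \ref{alg:main} keeps the weighted Huber estimator if its residual scale is small, and otherwise searches for a better vector. It is written for $\Lambda=1$; in general we first divide the covariates by $\sqrt\Lambda$. The tuning constants $C_0,C_2,\eps_0,A_0,k,\eta,\theta,J,J'$ are fixed in Sections \ref{sec:key} and \ref{sec:main}.

\begin{algorithm}[H]
\caption{CHECKED WEIGHTED HUBER REGRESSION}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\beta\leftarrow$ WEIGHTED-HUBER-REGRESSION. If $S(\beta)\le C_2\sigma$, return $\beta$.
\STATE $\beta\leftarrow0$.
\WHILE{$S(\beta)>C_2\sigma$}
\STATE If $\eps\le\eps_0$, set $\beta\leftarrow$ GRADIENT-STEP$(\beta)$. Otherwise set $\beta\leftarrow$ TREE-STEP$(\beta)$, with $m=1$.
\ENDWHILE
\STATE Return $\beta$.
\end{algorithmic}
\end{algorithm}

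Several procedures maintain weights $w\in[0,1]^n$, which start at $(1,\dots,1)$ in each call. To \emph{downweight by} a function $f\ge0$ means to set
\[
w_i\leftarrow w_i\Big(1-\frac{f(X_i)}{\max_{j:w_j>0}f(X_j)}\Big)\qquad(i=1,\dots,n).
\]
This makes one more weight zero, so it happens at most $n$ times in a call. As in \cite{SF}, convex programs and eigenvalue problems of polynomial size are regarded as solved exactly in polynomial time.

\subsection{WEIGHTED-HUBER-REGRESSION}
This is the estimator of \cite{SF} without the rounding of the weights. Let $H$ be the Huber loss, with derivative $h(t)=\max\{-1,\min\{t,1\}\}$. Choose $w\in[0,1]^n$ to minimize $\|\sum_iw_iX_iX_i^\top\|_{\rm op}$ subject to $\sum_i(1-w_i)\le\eps n$. Return a minimizer of $\beta\mapsto\sum_iw_iH(r_i/\tau)$, where $\tau=C_L\sigma$.

\subsection{GRADIENT-STEP}
Put $\eta_0=\gamma/28$, $\chi=(\eta_0/(2A_0C_0))^2$, $\tau_\beta=A_0S(\beta)$ and $\bar r_i=\tau_\beta h(r_i/\tau_\beta)$. Repeat the following.
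\begin{enumerate}
\item Let $\Pi$ project onto the top $\min\{k,d\}$ eigenvectors of $V=\frac1n\sum_iw_i\bar r_i^2X_iX_i^\top$, and let $f(z)=(\|\Pi z\|_2^2-(1+\eta_0)k)_+$.
\item If $\frac1n\sum_iw_if(X_i)>\chi/2$, downweight by $f$. Otherwise return $\beta+\frac{\gamma}{8k}G$, where $G=\frac1n\sum_iw_i\bar r_iX_i$.
\end{enumerate}

\subsection{FIND-DIRECTIONS and TREE-STEP}
Fix an order $m\ge1$ and define
\begin{align}
F(t,z)=\frac{\big(\sum_{j=0}^mp_j(t)p_j(z)\big)^2}{K_m(z)} .
\end{align}
Then $F\ge0$, $\E F(g,z)=1$ and $F(z,z)=K_m(z)$.

A \emph{pseudo-expectation} is a linear functional $\pE$ on the polynomials of degree at most $2m$ in $v\in\R^d$ such that $\pE1=1$, $\pE q^2\ge0$ for $\deg q\le m$, and $\pE[(\|v\|_2^2-1)q]=0$ for $\deg q\le2m-2$. These are semidefinite constraints of size $d^{O(m)}$. Evaluation at a unit vector is an example. Given $\beta$ and a guess $s$ of $\|\Delta\|_2$, FIND-DIRECTIONS$(\beta,s)$ repeats the following.
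\begin{enumerate}
\item Put $P_w(v)=\frac1n\sum_iw_i\{F(X_i^\top v,r_i/s)-1\}$. Minimize $\|M\|_F$, where $M=\pE vv^\top$, over pseudo-expectations with $\pE P_w\ge\mu$. Here $\mu$ is the margin in Definition \ref{d:reg}. If there is no such $\pE$, return the empty list.
\item If $\|M\|_F\ge\theta$, take an orthonormal eigenbasis of $M$. Return, with both signs, its vectors with eigenvalue at least $\theta^2/2$.
\item Otherwise put $q_j(z)=\pE p_j(z^\top v)$ and downweight by
\begin{align}\label{score}
f=\sum_{j=1}^{2m-1}|q_j|+(q_{2m})_+ .
\end{align}
\end{enumerate}
Since $\tr M=1$, the list has at most $4/\theta^2$ elements.

The \emph{children} of $\beta$ are the vectors $\beta+\theta su/2$, where $s=(1+\eta)^jS(\beta)$ for an integer $|j|\le J$ and $u$ is returned by FIND-DIRECTIONS$(\beta,s)$. TREE-STEP$(\beta)$ returns a minimizer of $S$ over $\beta$ and its first $J'$ generations of descendants.

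\subsection{WHITENING}
This procedure is used only for $m\ge2$, when $\kappa^{-1}I\preceq\Sigma\preceq I$ is known. Let $\bar Z$ be the $w$-weighted mean of the matrices $X_iX_i^\top$. Put $f(z)=\langle U,zz^\top-\bar Z\rangle^2$, where $U$ maximizes $\frac1n\sum_iw_if(X_i)$ among symmetric matrices with $\|U\|_F=1$. As long as this maximum exceeds $8/(1-2\eps)$, downweight by $f$ and recompute. Then let $\hat\Sigma$ be the Frobenius projection of $\bar Z$ onto $\{A:\kappa^{-1}I\preceq A\preceq I\}$.

The \emph{estimator of order $m$} replaces $X_i$ by $\hat\Sigma^{-1/2}X_i$, applies TREE-STEP of order $m$ from $\beta=0$ until $S(\beta)\le C_2\sigma$, and returns $\hat\Sigma^{-1/2}\beta$.

\section{Result}\label{sec:result}
\begin{definition}
The vector $x$ is $L$-subGaussian if $\E e^{u^\top x}\le e^{L^2\|u\|_\Sigma^2/2}$ for all $u$. It has variance proxy $\Lambda$ if $\E e^{u^\top x}\le e^{\Lambda\|u\|_2^2/2}$ for all $u$.
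\end{definition}
The first notion agrees with that of \cite{SF} up to a numerical factor in $L$. One can always take $\Lambda=L^2\lambda_{\max}$, and $L=1$ for Gaussian vectors. Any variance proxy satisfies $\Sigma\preceq\Lambda I$.

\begin{assumption}\label{a:1}
(i) $x$ is $L$-subGaussian. (ii) $\E|\xi|\le\sigma$, where $\sigma>0$. (iii) $\E h(\xi/\tau)x=0$ for $\tau=C_L\sigma$, where $C_L$ is the constant of Proposition \ref{p:huber}.
\end{assumption}
These are the distributional assumptions of \cite{SF}. Condition (iii) holds if $\xi$ and $x$ are independent. A larger $\tau$ is covered by increasing $\sigma$.

\begin{assumption}\label{a:2}
For some $\gamma\in(0,1)$, some variance proxy $\Lambda$ and all unit vectors $v$,
\begin{align}
\Prob\big(|x^\top v|>\gamma\|v\|_\Sigma\big)&\ge2\eps+\gamma,\label{ident}\\
\eps\Lambda&\le(1-\gamma)\,T_\eps\big((x^\top v)^2\big).\label{comp}
\end{align}
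\end{assumption}

\begin{remark}\label{r:a}
Condition \eqref{ident} expresses identifiability. If $\Prob(x^\top v\ne0)<2\eps$, the adversary can make $\beta^*$ and $\beta^*+Rv$ indistinguishable for any $R$. By the Paley--Zygmund inequality, Assumption \ref{a:2} holds with $\gamma=\gamma(L)$ whenever $\eps\kappa\le c(L)$, so it includes the ranges of \cite{SF,ABCS} described above. For Gaussian $x$, the number $\eps_1(\kappa)$ solves $\eps\kappa=T_\eps(g^2)$. Hence the assumption holds with $\Lambda=\lambda_{\max}$ if $\gamma\le1/4$ and $\eps\le(1-\gamma)\eps_1(\kappa)$.
\end{remark}

\begin{theorem}\label{t:1}
Under Assumptions \ref{a:1} and \ref{a:2}, there is $C=C(L,\gamma)$ with the following property. Let $\delta\in(0,1)$ and $n\ge C(d+\log(1/\delta))$. With probability at least $1-\delta$, the output of Algorithm \ref{alg:main} satisfies \eqref{ourbound} and is computed in time
\[
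C\,(nd)^{O(1)}\log\big(2+\sqrt\Lambda\|\beta^*\|_2/\sigma\big).
\]
\end{theorem}

\begin{remark}
No constant depends on $\kappa$, and the exponent of $nd$ is absolute. The factor $C$ in the running time comes from a tree search and is very large for small $\gamma$. The value $\Lambda$ need not be known. One may interleave the runs for the guesses $(1+\gamma/2)^j$, $j\in\mathbb Z$, with margin $\gamma/2$, and keep the first output. Every output has passed the test $S(\beta)\le C_2\sigma$, so the proof is unchanged. The extra cost is polynomial in $|\log\Lambda|$.
\end{remark}

\begin{theorem}\label{t:2}
Fix $m\ge2$, $\kappa\ge1$ and $\eps<\eps_m(\kappa)$. Let $x\sim N(0,\Sigma)$ with $\kappa^{-1}I\preceq\Sigma\preceq I$, and let $\E|\xi|\le\sigma$. There is $C=C(m,\kappa,\eps)$ such that, if $n\ge C\delta^{-2}d^m\log^{m+1}(en)$, then with probability at least $1-\delta$ the estimator of order $m$ satisfies $\|\hat\beta-\beta^*\|_\Sigma\le C\sigma$ and is computed in time $C(nd^m)^{O(1)}\log(2+\|\beta^*\|_2/\sigma)$.
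\end{theorem}

For two laws $\mathbf P,\mathbf Q$ of a sample, put $\mathrm{Adv}_D=\sup\{\E_{\mathbf P}f:\E_{\mathbf Q}f^2\le1\}$. Here $f$ ranges over polynomials of degree at most $D$ in the covariates, whose coefficients are arbitrary functions of the responses. The property $\mathrm{Adv}_D\to1$ for $D\gg\log d$ is the usual low-degree evidence that no efficient test beats guessing \cite{KWB}.

\begin{theorem}\label{t:3}
Fix $m\ge1$, $\eps\in(0,1/2)$ and a centered subGaussian variable $t$ with $T_\eps(K_m(t))<1$. For a unit vector $v$ and $R>0$, let $P_v^0$ be the law of
\[
x=tv+(I-vv^\top)g_d,\qquad y=Rv^\top x+\xi,
\]
where $t$, $g_d\sim N(0,I_d)$ and $\xi$ are independent. There are laws $P_v$ and $P_\emptyset$, and constants $\eps'<\eps$ and $C$ not depending on $d$, $R$ or the law of $\xi$, such that the following holds. Put $\mathbf P=\E_vP_v^{\otimes2n}$, with $v$ uniform on the sphere, and $\mathbf Q=P_\emptyset^{\otimes2n}$.
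\begin{itemize}
\item[(i)] For $D\le d/C$, we have $\mathrm{Adv}_D^2\le\exp\{Cn(D/d)^{m+1}\}$.
\item[(ii)] Suppose that, for every $v$, an estimator given $n$ observations from $P_v^0$ contaminated at level $\eps$ satisfies $\|\hat\beta-Rv\|_2\le R/2$ with probability at least $1-\delta$. Then two calls to it give a test with error at most $4/d$ under $\mathbf Q$ and at most $2\delta+2e^{-2n(\eps-\eps')^2}$ under $\mathbf P$.
\end{itemize}
\end{theorem}
Take $t=g/\sqrt\kappa$. Then $x$ is Gaussian with $\kappa^{-1}I\preceq\Sigma\preceq I$, and the hypothesis holds for $\eps_m(\kappa)<\eps<1/2$. An estimator with error $O(\sigma)$ satisfies the requirement in (ii) once $R/\sigma$ is a large constant. This gives Theorem \ref{t:informal}(c). In particular, the factor $1-\gamma$ in \eqref{comp} cannot be replaced by any number above $1$ without contradicting the low-degree prediction.

\section{Key propositions}\label{sec:key}
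Throughout, $x$ is $L$-subGaussian and $\E|\xi|\le\sigma$, and $x$ is Gaussian if $m\ge2$. Let $\Phi(x)$ list an orthonormal basis, under the law of $x$, of the polynomials of degree at most $m$. For $m=1$ we take $\Phi(x)=(1,\Sigma^{-1/2}x)$. Write $\|\cdot\|_*$ for the nuclear norm. For $\omega\in(0,1)$, let $\cE(\omega)$ be the event that, for all vectors $v$, numbers $b\ge0$, $b'>0$ and matrices $A$,
\begin{align}
\Big|\tfrac1n\#\{i:|x_i^\top v|>b\}-\Prob(|x^\top v|>b)\Big|&\le\omega,\label{E1}\\
\tfrac1n\#\{i:|\xi_i|>b'\sigma\}&\le1/b'+\omega,\label{E2}\\
\frac1n\sum_{i=1}^n\big(\Phi(x_i)^\top A\Phi(x_i)\big)_+&\le\E\big(\Phi(x)^\top A\Phi(x)\big)_++\omega\|A\|_*.\label{E3}
\end{align}
This event involves only the clean sample and is invariant under invertible linear maps of the covariates. Taking $A$ of rank one in \eqref{E3} gives
\begin{align}\label{E4}
\frac1n\sum_{i=1}^nq(x_i)^2\le(1+\omega)\E q(x)^2\qquad\text{for }\deg q\le m .
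\end{align}

\begin{definition}\label{d:reg}
For $B\ge1$ and $\mu>0$, the design is $(m,B,\mu)$-regular if $B^{-1}I\preceq\Sigma\preceq BI$, if $T_\eps(K_m(x^\top v))\ge1+2\mu$ for all unit $v$, and if one of the following holds:
\begin{itemize}
\item[(a)] $m=1$ and $x$ has variance proxy $1$;
\item[(b)] $x$ is Gaussian and $\|\Sigma-I\|_F\le B$.
\end{itemize}
\end{definition}

The main proposition is deterministic on $\cE(\omega)$.

\begin{proposition}\label{p:dir}
Let the design be $(m,B,\mu)$-regular. There are $\eta,\theta,\omega\in(0,1)$ and $C_1\ge1$, depending only on $(m,L,B,\mu)$, such that the following holds on $\cE(\omega)$. Whenever $\|\Delta\|_\Sigma\ge C_1\sigma$ and $1\le\|\Delta\|_2/s\le1+\eta$, the list returned by FIND-DIRECTIONS$(\beta,s)$ contains a vector $u$ with $u^\top\Delta\ge\theta\|\Delta\|_2/2$.
\end{proposition}

\begin{proposition}\label{p:scale}
Assume \eqref{ident} and $\omega\le\gamma/16$. There is $C_0=C_0(\gamma)\ge1$ such that, on $\cE(\omega)$, every $\beta$ satisfies
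\[
C_0^{-1}(\|\Delta\|_\Sigma+\sigma)\le S(\beta)\le C_0(\|\Delta\|_\Sigma+\sigma).
\]
\end{proposition}

\begin{proposition}\label{p:grad}
There are $A_0,k,C_1\ge1$ and $\eps_0,\omega>0$, depending only on $(L,\gamma)$, with the following property. Let Assumption \ref{a:2} hold with $\Lambda=1$ and $\eps\le\eps_0$. On $\cE(\omega)$, whenever $\|\Delta\|_\Sigma\ge C_1\sigma$, the output $\beta'$ of GRADIENT-STEP$(\beta)$ satisfies
\[
\|\beta^*-\beta'\|_2^2\le\Big(1-\frac{\gamma^2\eps}{32k}\Big)\|\Delta\|_2^2 .
\]
\end{proposition}

Put $\zeta=(d+\log(1/\delta))/n$.

\begin{proposition}\label{p:huber}
There are $C_L,C,c,\omega>0$, depending only on $L$, with the following property. Let Assumption \ref{a:1} hold and let $\max\{\zeta,\eps\kappa\}\le c$. On $\cE(\omega)$, outside an event of probability $\delta/2$, the output of WEIGHTED-HUBER-REGRESSION satisfies $\|\Delta\|_\Sigma\le C\sigma(\sqrt\zeta+\sqrt{\eps\kappa})\le\sigma$.
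\end{proposition}

\begin{proposition}\label{p:white}
In the setting of Theorem \ref{t:2}, $\|\hat\Sigma-\Sigma\|_F\le5/(1-2\eps)$ on $\cE(\omega)$.
\end{proposition}

\begin{proposition}\label{p:event}
We have $\Prob(\cE(\omega))\ge1-\delta/2$ if $m=1$ and $\zeta\le c(L,\omega)$, and also if $x$ is Gaussian and $n\ge C(m,\omega)\delta^{-2}d^m\log^{m+1}(en)$.
\end{proposition}

The last proposition is used for the lower bound.

\begin{proposition}\label{p:match}
Let $a\in(0,1)$. For each $s\in\R$ there is a law $\nu_s$, depending measurably on $s$, that has the same moments as $g$ up to order $2m+1$, satisfies $\nu_s(\{s\})\ge a/K_m(s)$, and is supported on $\{z:|z|\le(C(m)+|s|)/(1-a)\}$.
\end{proposition}

\section{Proofs of the main theorems}\label{sec:main}
Put $C_2=C_0(C_1+1)$. By Proposition \ref{p:scale},
\begin{align}\label{stop}
\|\Delta\|_\Sigma\le C_1\sigma\ \Longrightarrow\ S(\beta)\le C_2\sigma\ \Longrightarrow\ \|\Delta\|_\Sigma\le C_0C_2\sigma .
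\end{align}

\begin{lemma}\label{l:tree}
Under the hypotheses of Propositions \ref{p:dir} and \ref{p:scale}, there are $J,J'$, depending only on $(m,L,B,\mu,\gamma)$, such that the output $\beta'$ of TREE-STEP$(\beta)$ satisfies $S(\beta')\le\max\{C_2\sigma,S(\beta)/2\}$.
\end{lemma}
\begin{proof}
Consider a node with $\|\Delta\|_\Sigma\ge C_1\sigma$. The ratio of $\|\Delta\|_2$ to its residual scale lies in $[(2C_0\sqrt B)^{-1},C_0\sqrt B]$. So, for large $J$, some guess satisfies $1\le\|\Delta\|_2/s\le1+\eta$. With $u$ from Proposition \ref{p:dir},
\[
\|\Delta-\theta su/2\|_2^2\le\|\Delta\|_2^2-\theta^2s\|\Delta\|_2/2+\theta^2s^2/4\le(1-\theta^2/8)\|\Delta\|_2^2 .
\]
Follow such children from the root. If a node with $\|\Delta\|_\Sigma\le C_1\sigma$ is met, apply \eqref{stop}. Otherwise, by Proposition \ref{p:scale}, the node in generation $J'$ has residual scale at most $2C_0^2B(1-\theta^2/8)^{J'/2}S(\beta)$. This is at most $S(\beta)/2$ for large $J'$.
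\end{proof}

\begin{proof}[Proof of Theorem \ref{t:1}]
Rescale so that $\Lambda=1$. Take $\eps_0$ from Proposition \ref{p:grad}. If $\eps>\eps_0$, then \eqref{comp} gives $\eps_0I\preceq\Sigma\preceq I$ and
\[
T_\eps(K_1(x^\top v))=1-\eps+T_\eps((x^\top v)^2)\ge1+\gamma\eps_0 .
\]
In that case the design is $(1,1/\eps_0,\gamma\eps_0/2)$-regular. Take the largest $C_1$ and the smallest $\omega$ required by Propositions \ref{p:dir}--\ref{p:huber}. They depend only on $(L,\gamma)$. By Proposition \ref{p:event}, with probability at least $1-\delta$ we are on $\cE(\omega)$ and outside the exceptional event of Proposition \ref{p:huber}.

Let $c$ be as in Proposition \ref{p:huber}. If $\eps\kappa\le c$, the Huber estimator satisfies \eqref{ourbound}, and by \eqref{stop} it is returned in line 1. If $\eps\kappa>c$, then by \eqref{stop} any output has error at most $C_0C_2\sigma\le C\sigma\sqrt{\eps\kappa}$.

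It remains to count iterations. Inside the loop we have $\|\Delta\|_\Sigma>C_1\sigma$. If $\eps\le\eps_0$, Proposition \ref{p:grad}, $\eps\ge1/n$ and $\|\Delta\|_\Sigma\le\|\Delta\|_2$ give at most $Cn\log(2+\|\beta^*\|_2/\sigma)$ iterations. If $\eps>\eps_0$, Lemma \ref{l:tree} gives at most $C\log(2+\|\beta^*\|_2/\sigma)$ iterations, each with at most $C$ calls to FIND-DIRECTIONS.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:2}]
Since $\eps<1/2$, \eqref{ident} holds for every Gaussian design with some $\gamma=\gamma(\eps)$. Work on $\cE(\omega)$ and regard $\hat\Sigma$ as fixed. By invariance, $\cE(\omega)$ also holds for the design $\hat\Sigma^{-1/2}x$. Its covariance $\Sigma'$ satisfies $\kappa^{-1}I\preceq\Sigma'\preceq\kappa I$. By Proposition \ref{p:white}, $\|\Sigma'-I\|_F\le B:=5\kappa/(1-2\eps)$.

By \eqref{mono} below, $K_m(t)$ increases with $|t|$. The new design is therefore $(m,B,\mu)$-regular with $2\mu=T_\eps(K_m(g/\sqrt\kappa))-1>0$. The numbers $B$ and $\mu$ are not random, so $\omega$ can be fixed in advance. Lemma \ref{l:tree}, \eqref{stop} and Proposition \ref{p:event} finish the proof, because the prediction error is unchanged by the change of coordinates.
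\end{proof}

\begin{proof}[Proof of Theorem \ref{t:3}]
By continuity, choose $\eps'\in(0,\eps)$ with $a:=T_{\eps'}(K_m(t))<1$. Delete from the law of $t$ the mass $\eps'$ on which $|t|$ is largest, and call the remaining measure $\pi_0$. It has bounded support, and $\int K_m\,d\pi_0=a$ by \eqref{mono}. So $\pi=K_m\pi_0/a$ is a probability measure.

Under both $P_\emptyset$ and $P_v$, draw $s\sim\pi$ and put $y=Rs+\xi$. Under $P_\emptyset$, put $x=g_d$. Under $P_v$, draw $t'\sim\nu_s$ from Proposition \ref{p:match} and put $x=t'v+(I-vv^\top)g_d$. The laws of $(s,t')$ and of $(t,t)$ both dominate the copy of $\pi_0$ on the diagonal. Hence $P_v$ and $P_v^0$ are within total variation distance $\eps'$.

(i) We use the standard Hermite expansion, as in \cite{KWB,MW}. By Jensen's inequality, revealing $s$ in place of $y$ can only increase $\mathrm{Adv}_D$. For a multi-index $\alpha$ with $|\alpha|=j$,
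\[
\E_{P_v}\Big[\prod_{l=1}^dp_{\alpha_l}(x^{(l)})\,\Big|\,s\Big]=\sqrt{j!/\alpha!}\;v^\alpha\int p_j\,d\nu_s ,
\]
where $x^{(l)}$ are the coordinates of $x$. Put $b_j=\int(\int p_j\,d\nu_s)^2\,d\pi(s)$, and let $v'$ be an independent copy of $v$. Parseval's identity and the multinomial theorem give
\[
\mathrm{Adv}_D^2\le\sum_{j_1+\dots+j_{2n}\le D}\E(v^\top v')^{j_1+\dots+j_{2n}}\prod_{i=1}^{2n}b_{j_i}.
\]
Here $b_0=1$ and $b_1=\dots=b_{2m+1}=0$. For $s$ in the support of $\pi$, the laws $\nu_s$ are supported in one interval $[-A,A]$, so $b_j\le(1+A)^{2j}$ by \eqref{mono}. Also $0\le\E(v^\top v')^j\le(D/d)^{j/2}$ for $j\le D$. Consequently, for $D\le d/C$,
\[
\mathrm{Adv}_D^2\le\Big(1+\sum_{j\ge2m+2}\big((1+A)^2\sqrt{D/d}\big)^j\Big)^{2n}\le\exp\{Cn(D/d)^{m+1}\}.
\]

(ii) By maximal coupling and Hoeffding's inequality, a sample of size $n$ from $P_v$ is an $\eps$-contaminated sample from $P_v^0$, except with probability $e^{-2n(\eps-\eps')^2}$. Run the estimator on the first half of the data to get $\hat\beta_1$. Multiply the covariates of the second half by a uniformly random orthogonal matrix $O$, and run it again to get $\hat\beta_2$. Decide for $\mathbf P$ if $\hat\beta_1$ and $O^\top\hat\beta_2$ are nonzero and make an angle of at most $\pi/3$.

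Under $\mathbf P$, the rotated half is a sample from $P_{Ov}$. If both runs succeed, both vectors are within angle $\pi/6$ of $v$. Under $\mathbf Q$, the pair $(\hat\beta_1,\hat\beta_2)$ is independent of $O$. The squared cosine of the angle then has mean $1/d$, and Markov's inequality gives the bound $4/d$.
\end{proof}

\section{Proofs of Propositions \ref{p:dir}--\ref{p:match}}\label{sec:proofs}
\subsection{Some tools}
\begin{theorem}[\cite{HKZ}]\label{t:HKZ}
If $x$ has variance proxy $1$ and $M\succeq0$, then for all $b>0$,
\[
\Prob\big(x^\top Mx>\tr M+2\sqrt b\,\|M\|_F+2b\|M\|_{\rm op}\big)\le e^{-b}.
\]
\end{theorem}

The Hermite polynomials satisfy $p_j'=\sqrt j\,p_{j-1}$ and $tp_j=\sqrt{j+1}\,p_{j+1}+\sqrt j\,p_{j-1}$. Pairing consecutive terms of $K_m'=2\sum_{j=1}^m\sqrt j\,p_jp_{j-1}$ gives the first formula below, and induction gives the second:
\begin{align}\label{mono}
K_m'(t)=2t\big(p_{m-1}(t)^2+p_{m-3}(t)^2+\cdots\big),\qquad|p_j(t)|\le(1+|t|)^j .
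\end{align}

\begin{lemma}\label{l:trim}
On $\cE(\omega)$, let $u\in[0,1]^n$ satisfy $\sum_i(1-u_i)\le\alpha n$, and let $0\le\alpha_0\le\alpha$. Let $\psi\ge0$ be continuous and nondecreasing, and put $Z=\psi(|x^\top v|)$. Then
\begin{align}\label{trim1}
\frac1n\sum_iu_i\psi(|x_i^\top v|)\ge T_{\alpha_0}(Z)-\sqrt{(\alpha+\omega-\alpha_0)\E Z^2}.
\end{align}
In particular,
\begin{align}\label{trim2}
\frac1n\sum_iu_i(x_i^\top v)^2\ge\big(1-C(L)\sqrt{\alpha+\omega}\big)\|v\|_\Sigma^2 .
\end{align}
\end{lemma}
\begin{proof}
By \eqref{E1}, $\frac1n\sum_iu_i1\{\psi(|x_i^\top v|)>b\}\ge(\Prob(Z>b)-\alpha-\omega)_+$. Integration over $b$ gives the lower bound $T_{\alpha+\omega}(Z)$. This differs from $T_{\alpha_0}(Z)$ by the integral of $Q_Z$ over an interval of length at most $\alpha+\omega-\alpha_0$, so the Cauchy--Schwarz inequality gives \eqref{trim1}. For \eqref{trim2}, take $\alpha_0=0$ and $\psi(t)=t^2$.
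\end{proof}

\begin{lemma}\label{l:filter}
Let $a\le1/2$. If $\sum_{i\in\cI}w_if(X_i)\le a\sum_{i=1}^nw_if(X_i)$ at every downweighting, then $\sum_{i\in\cI}(1-w_i)\le2a\eps n$ at all times.
\end{lemma}
\begin{proof}
At each step, the weight removed from $\cI$ is at most $a/(1-a)\le2a$ times the weight removed from $\cO$. The latter sums to at most $\eps n$.
\end{proof}

\subsection{Proof of Proposition \ref{p:dir}}
Here $C$ depends only on $(m,L,B)$. We choose a small $a\in(0,1/2)$ first, then $\eta$ and $C_1$, and finally $\theta$ and $\omega\le a$. Put $v^*=\Delta/\|\Delta\|_2$ and $t_i=x_i^\top v^*$.

\medskip\noindent\emph{Step 1: if $\sum_{i\in\cI}(1-w_i)\le an$, then $P_w(v^*)\ge\mu$.}
Call $i$ good if $i\in\cI$, $|t_i|\le\sqrt{2B/a}$ and $|\xi_i|\le\sigma/a$. By \eqref{E2} and \eqref{E4}, at most $3an$ elements of $\cI$ are not good. We have $s\ge\|\Delta\|_2/2\ge C_1\sigma/(2\sqrt B)$. So, for good $i$,
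\[
|r_i/s-t_i|\le\eta|t_i|+|\xi_i|/s\le\eta\sqrt{2B/a}+2\sqrt B/(aC_1).
\]
The function $F$ is uniformly continuous on compact sets and $F(t,t)=K_m(t)$. For small $\eta$ and large $C_1$, it follows that $F(t_i,r_i/s)\ge K_m(t_i)-a$ for all good $i$. For the other indices we use $F\ge0$.

Put $u_i=w_i1\{i\text{ is good}\}$, so that $\sum_i(1-u_i)\le(\eps+4a)n$. By \eqref{trim1} with $\psi=K_m-1$ and $\alpha_0=\eps$,
\begin{align*}
P_w(v^*)&\ge\frac1n\sum_iu_i\big(K_m(t_i)-1\big)-\eps-4a\\
&\ge T_\eps\big(K_m(x^\top v^*)-1\big)-\eps-C\sqrt a
=T_\eps\big(K_m(x^\top v^*)\big)-1-C\sqrt a .
\end{align*}
This is at least $\mu$ for small $a$.

\medskip\noindent\emph{Step 2: for every $\pE$ with $\|M\|_F<\theta$, the score \eqref{score} satisfies $\E f(x)\le C\sqrt\theta$.}
Put $M_j=\pE v^{\otimes j}$, so that $M_2=M$. From $M\succeq M_1M_1^\top$ we get $\|M_1\|_2^2\le\theta$.

In case (a), $f(x)=|M_1^\top x|+(x^\top Mx-1)_+/\sqrt2$. The first term has mean at most $\sqrt\theta$. Since $\tr M=1$, integrating Theorem \ref{t:HKZ} gives $\E(x^\top Mx-1)_+\le4\theta$.

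In case (b), apply $\pE$ separately to two sets of variables $v$ and $v'$. The moment matrix of the resulting functional is a Kronecker product of positive semidefinite matrices. So the functional is nonnegative on squares of polynomials of degree at most $m$ in each of $v$ and $v'$. With $z=v^\top v'$, it maps $z^j$ to $\|M_j\|_F^2$. For $1\le l\le m-1$, both
\[
z^{2l}\|v-v'\|_2^2\qquad\text{and}\qquad z^{2l}\big(\|v\|_2^2\|v'\|_2^2-z^2\big)
\]
are sums of such squares. Hence $\|M_{2l+1}\|_F$ and $\|M_{2l+2}\|_F$ are at most $\|M_{2l}\|_F$. It follows that $\|M_j\|_F\le\sqrt\theta$ for $1\le j\le2m$.

Define the symmetric Hermite tensors by $e^{u^\top x-u^\top\Sigma u/2}=\sum_j\langle\mathcal H_j^\Sigma(x),u^{\otimes j}\rangle/j!$. For a symmetric tensor $W$,
\[
\E\langle W,\mathcal H_j^\Sigma(x)\rangle^2=j!\,\langle W,\Sigma^{\otimes j}W\rangle\le j!\,B^j\|W\|_F^2 .
\]
Comparing the generating functions for $I$ and $\Sigma$ gives
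\[
\sqrt{j!}\,q_j(x)=\langle M_j,\mathcal H_j^I(x)\rangle=\sum_{l\le j/2}\frac{j!}{2^l\,l!\,(j-2l)!}\big\langle M_j,(\Sigma-I)^{\otimes l}\otimes\mathcal H_{j-2l}^\Sigma(x)\big\rangle .
\]
The contraction of $M_j$ with $(\Sigma-I)^{\otimes l}$ has Frobenius norm at most $B^l\sqrt\theta$. Therefore $\E q_j(x)^2\le C\theta$.

\medskip\noindent\emph{Step 3: the clean observations lose little weight.}
For $l\le m$, write $(x^\top v)^l=\phi_l(v)^\top\Phi(x)$, where $\phi_l$ is a vector of polynomials of degree $l$. In both cases $\|\phi_l(v)\|_2^2=(2l-1)!!\,(v^\top\Sigma v)^l$, so $\pE\|\phi_l\|_2^2\le C$. Now $\pE(x^\top v)^{l+l'}=\Phi(x)^\top A\Phi(x)$ with $A=\pE\phi_l\phi_{l'}^\top$, and
\[
\|A\|_*=\max_{O\text{ orthogonal}}\pE\,\phi_l^\top O\phi_{l'}\le\tfrac12\pE\big(\|\phi_l\|_2^2+\|\phi_{l'}\|_2^2\big)\le C .
\]
So each $\pm q_j$ is a quadratic form in $\Phi$ of nuclear norm at most $C$. By \eqref{E3} and Step 2, every score that is used satisfies $\frac1n\sum_{i=1}^nf(x_i)\le C(\sqrt\theta+\omega)$.

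On the other hand, $F(\cdot,z)$ is the square of a polynomial of degree at most $m$ with unit norm in $L^2(g)$. Hence $F(t,z)=1+\sum_{j=1}^{2m}c_j(z)p_j(t)$, with $|c_j(z)|\le C$ and $c_{2m}(z)\ge0$ for all $z$. At each downweighting we therefore have
\[
\mu\le\pE P_w\le\frac Cn\sum_{i=1}^nw_if(X_i).
\]
For small $\theta$ and $\omega$, Lemma \ref{l:filter} applies with the constant $a$. So the hypothesis of Step 1 holds throughout.

\medskip\noindent\emph{Step 4: rounding.}
Evaluation at $v^*$ is always feasible, so the procedure stops with $\|M\|_F\ge\theta$. The matrix $M$ has the least norm in a convex set that contains $v^*v^{*\top}$. Thus $v^{*\top}Mv^*\ge\|M\|_F^2\ge\theta^2$. Eigenvalues below $\theta^2/2$ contribute at most $\theta^2/2$ to the left-hand side, and the other eigenvalues sum to at most $1$. So some returned vector $u$ has $(u^\top v^*)^2\ge\theta^2/2$, and both of its signs are in the list. \qed

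\subsection{Proof of Proposition \ref{p:scale}}
Put $\rho=\|\Delta\|_\Sigma$. By \eqref{E2}, at most $\gamma n/8$ indices have $|\xi_i|>16\sigma/\gamma$. By \eqref{E4}, at most $\gamma n/4$ have $|x_i^\top\Delta|>\sqrt{8/\gamma}\,\rho$. Hence $S(\beta)-\sigma\le\sqrt{8/\gamma}\,\rho+16\sigma/\gamma$.

If $\rho>0$, then by \eqref{ident} and \eqref{E1} at least $(2\eps+15\gamma/16)n$ indices have $|x_i^\top\Delta|>\gamma\rho$. More than $(\eps+\gamma/2)n$ of them lie in $\cI$ and have $|\xi_i|\le16\sigma/\gamma$. Hence $S(\beta)-\sigma\ge\gamma\rho-16\sigma/\gamma$. Together with $S(\beta)\ge\sigma$, this gives the claim. \qed

\subsection{Proof of Proposition \ref{p:grad}}
We choose $A_0$ first, then $k$, and then $\eps_0$, $\omega$ and $C_1$. Put $\rho=\|\Delta\|_\Sigma$, $t_i=x_i^\top\Delta$ and $\|z\|_n^2=\frac1n\sum_iz_i^2$. By Proposition \ref{p:scale}, $A_0\rho/C_0\le\tau_\beta\le2A_0C_0\rho$, so $\tau_\beta^2\chi\le\eta_0^2\rho^2$. By \eqref{E4} and \eqref{trim2}, $|\|t\|_n-\rho|\le\eta_0\rho$ for small $\omega$.

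We first show that every $u\in[0,1]^n$ with $\sum_i(1-u_i)\le2\eps n$ satisfies
\begin{align}\label{clip}
\|(u_i\bar r_i-t_i)_i\|_n\le\eta_0\rho .
\end{align}
Put $\bar t_i=\tau_\beta h(t_i/\tau_\beta)$. At most $2C_0^2n/A_0^2$ indices have $|t_i|>\tau_\beta$. Subtracting \eqref{trim2} from \eqref{E4} gives
\[
\|\bar t-t\|_n^2\le\Big(\omega+C(L)\sqrt{2C_0^2/A_0^2+\omega}\Big)\rho^2\le(\eta_0\rho/4)^2
\]
for large $A_0$ and small $\omega$. If $i\in\cI$ and $|\xi_i|\le\eta_0\rho/4$, then $|\bar r_i-\bar t_i|\le\eta_0\rho/4$. So, by \eqref{E2},
\[
\|\bar r-\bar t\|_n\le\eta_0\rho/4+2\tau_\beta\sqrt{\eps+4/(\eta_0C_1)+\omega}.
\]
Finally, $\|(u_i\bar r_i-\bar r_i)_i\|_n\le\tau_\beta\sqrt{2\eps}$. These three bounds give \eqref{clip} when $\eps_0$, $\omega$ and $1/C_1$ are small. In particular, $\|\bar r\|_n\le(1+2\eta_0)\rho$.

Next, for every projection $\Pi$ of rank at most $k$, Theorem \ref{t:HKZ} and \eqref{E3} give
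\[
\frac1n\sum_{i=1}^nf(x_i)\le k\int_{\eta_0}^\infty e^{-k\min\{b^2,b\}/16}\,db+3k\omega\le\chi/4
\]
for large $k$ and then small $\omega$. By Lemma \ref{l:filter} with $a=1/2$, the set $\cI$ loses weight at most $\eps n$. Applying \eqref{clip} to $u_i=w_i1\{i\in\cI\}$, we get
\begin{align}\label{inl}
\frac1n\sum_{i\in\cI}w_i\bar r_it_i\ge\|t\|_n(\|t\|_n-\eta_0\rho)\ge(1-3\eta_0)\rho^2 .
\end{align}

Let $\eps_0\le\chi/(4k)$. When the procedure stops,
\begin{align*}
\tr(\Pi V)&\le(1+\eta_0)k\|\bar r\|_n^2+\tau_\beta^2\chi/2\le k(1+3\eta_0)^2\rho^2,\\
\frac1n\sum_{i\in\cO}w_i\bar r_i^2\|\Pi X_i\|_2^2&\le\tau_\beta^2(2k\eps+\chi/2)\le\eta_0^2\rho^2 .
\end{align*}
By the first line, the eigenvalues of $V$ on the kernel of $\Pi$ are at most $(1+3\eta_0)^2\rho^2$. Split $\Delta=\Pi\Delta+(I-\Pi)\Delta$ and apply the Cauchy--Schwarz inequality to each part:
\[
\Big|\frac1n\sum_{i\in\cO}w_i\bar r_iX_i^\top\Delta\Big|\le(1+4\eta_0)\rho\sqrt\eps\,\|\Delta\|_2\le(1+4\eta_0)\sqrt{1-\gamma}\,\rho^2 .
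\]
The last step uses $\eps\le(1-\gamma)\lambda_{\min}$, which follows from \eqref{comp}. With \eqref{inl}, we obtain $G^\top\Delta\ge(\gamma/2-7\eta_0)\rho^2=\gamma\rho^2/4$. Moreover, $\|G\|_2^2\le\|V\|_{\rm op}\le\tr(\Pi V)\le2k\rho^2$. Thus
\[
\Big\|\Delta-\frac{\gamma}{8k}G\Big\|_2^2\le\|\Delta\|_2^2-\frac{\gamma^2\rho^2}{32k},
\]
and $\rho^2\ge\eps\|\Delta\|_2^2$ finishes the proof. \qed

\subsection{Proof of Proposition \ref{p:huber}}
This is the convexity argument of \cite{PJL,SF}, carried out in the norm $\|\cdot\|_\Sigma$. Choose $\alpha=\alpha(L)$ so that the factor in \eqref{trim2} is at least $1/2$ for $\omega\le\alpha/8$. Put $C_L=16/\alpha$ and $s_0=\sqrt{\alpha/32}$.

The vectors $h(\xi_i/\tau)\Sigma^{-1/2}x_i$ are independent, centered and subGaussian. By a net argument, their average has norm at most $C\sqrt\zeta$ with probability at least $1-\delta/2$. The indicator of $\cI$ is a feasible weight vector, so $\frac1n\sum_iw_iX_iX_i^\top\preceq2\lambda_{\max}I$ by \eqref{E4}.

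Fix $v$ with $\|v\|_\Sigma=1$. Put $t_i=x_i^\top v$, $e_i=\xi_i/\tau$ and $u_i=w_i1\{i\in\cI\}$. Let $\phi(s)$ be the derivative in $s$ of $\frac1n\sum_iw_iH(r_i/\tau)$ along $\beta=\beta^*+s\tau v$. Then
\[
\phi(s)\ge\frac1n\sum_iu_i\{h(e_i)-h(e_i-st_i)\}t_i-\Big|\frac1n\sum_ih(e_i)t_i\Big|-\frac1n\sum_i(1-u_i)|t_i|-\frac1n\sum_{i\in\cO}w_i|X_i^\top v| .
\]
By the Cauchy--Schwarz inequality, the three subtracted terms total at most $b=C\sqrt\zeta+2\sqrt\eps+\sqrt{2\eps\kappa}$.

Let $0<s\le s_0$. Each term of the first sum is nonnegative, and equals $su_it_i^2$ if $|e_i|\le1/2$ and $s|t_i|\le1/2$. By \eqref{E2} and \eqref{E4}, each of these two conditions fails for at most $\alpha n/4$ indices. Also $\sum_i(1-u_i)\le2\eps n\le\alpha n/2$ for small $c$. So \eqref{trim2} gives $\phi(s)\ge s/2-b$.

For small $c$ we have $2b<\min\{s_0,1/C_L\}$. Since $\phi$ is nondecreasing, $\phi(s)>0$ for all $s>2b$ and all $v$. A minimizer therefore exists, and every minimizer has $\|\Delta\|_\Sigma\le2b\tau\le\sigma$. \qed

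\subsection{Proof of Proposition \ref{p:white}}
The fact that this filter works for all $\eps<1/2$ is due to \cite{ZJS}; we include the short argument. For symmetric $U$ with $\|U\|_F=1$, we have $\E\langle U,xx^\top-\Sigma\rangle^2\le2$. Since $m\ge2$, \eqref{E4} gives
\begin{align}\label{four}
\frac1n\sum_{i=1}^n\langle U,x_ix_i^\top-\Sigma\rangle^2\le4 .
\end{align}
Let $a_\cI,a_\cO$ be the sums of $w_i/n$ over $\cI$ and $\cO$, and let $f_\cI,f_\cO$ be the corresponding sums of $w_if(X_i)/n$. We show by induction that $a_\cI-a_\cO\ge1-2\eps$. This holds at the start, and it implies $a_\cO/a_\cI\le2\eps$.

Let $e$ be the weighted mean of $\langle U,X_iX_i^\top-\bar Z\rangle$ over $\cI$. By \eqref{four}, $f_\cI\le4+a_\cI e^2$. The weighted mean over all indices is zero, so $(a_\cI e)^2\le a_\cO f_\cO$. Hence $f_\cI\le4+2\eps f_\cO$. If $f_\cI>f_\cO$, this gives $f_\cI+f_\cO\le8/(1-2\eps)$ and the procedure stops. So each downweighting removes at least as much weight from $\cO$ as from $\cI$, which completes the induction.

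At termination, \eqref{four} and the stopping rule give $a_\cI\langle U,\bar Z-\Sigma\rangle^2\le8+16/(1-2\eps)$ for every $U$ as above. Thus $\|\bar Z-\Sigma\|_F\le5/(1-2\eps)$. Projection onto a convex set containing $\Sigma$ does not increase this distance. \qed

\subsection{Proof of Proposition \ref{p:event}}
The sets $\{z:|z^\top v|>b\}$ form a class of VC dimension $O(d)$, and half-lines have VC dimension one. By the VC bound for empirical processes \cite[Section 8.3]{Ver} and the bounded differences inequality, the empirical frequencies in \eqref{E1} and \eqref{E2} are uniformly within $C\sqrt\zeta$ of their means, with probability at least $1-\delta/4$. Also $\Prob(|\xi|>b'\sigma)\le1/b'$. This gives \eqref{E1} and \eqref{E2} under either hypothesis.

Let $W$ be the supremum over $\|A\|_*\le1$ of the absolute difference between the average and the expectation in \eqref{E3}. Let $Y=\|\frac1n\sum_ie_i\Phi(x_i)\Phi(x_i)^\top\|_{\rm op}$, where the $e_i$ are independent random signs. Symmetrization and the contraction principle for the $1$-Lipschitz map $t\mapsto t_+$ \cite[Lemma 6.3 and Theorem 4.12]{LT} give $\|W\|_{L^p}\le4\|Y\|_{L^p}$ for $p\ge1$.

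For $m=1$, the vector $\Phi(x)$ has subGaussian marginals. Bernstein's inequality on a net of the sphere gives $\|Y\|_{L^p}\le C(L)\{\sqrt{(d+p)/n}+(d+p)/n\}$. Markov's inequality with $p=\log(4/\delta)$ then gives $\Prob(W>\omega)\le\delta/4$.

For Gaussian $x$, let $N=\binom{d+m}{m}$ be the length of $\Phi$. Rudelson's inequality for isotropic vectors \cite{Rud} gives
\[
\E Y\le C(\sqrt u+u),\qquad u=\frac{\log(2N)}{n}\,\E\max_i\|\Phi(x_i)\|_2^2 .
\]
By Gaussian hypercontractivity, $\|\Phi(x)\|_2^2$ has $L^p$ norm at most $(2p)^mN$. Taking $p=\log(en)$, we get $u\le C(m)d^m\log^{m+1}(en)/n$. Markov's inequality again gives $\Prob(W>\omega)\le\delta/4$. \qed

\subsection{Proof of Proposition \ref{p:match}}
For a univariate polynomial $q$, put $\ell(q)=\E q(g)-aq(s)/K_m(s)$. If $\deg q\le m$, the Cauchy--Schwarz inequality in the Hermite basis gives $q(s)^2\le K_m(s)\E q(g)^2$. Hence
\[
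\ell(q^2)\ge(1-a)\E q(g)^2 .
\]
We use Gauss quadrature \cite[Chapter I]{Chi}: a linear functional that is positive on the nonzero squares of degree at most $2m$ agrees, on all polynomials of degree at most $2m+1$, with a positive measure on $m+1$ points. The points and masses depend continuously on the functional. Let $\nu_s$ be this measure for $\ell$, plus the mass $a/K_m(s)$ at $s$. It has the required moments.

For a quadrature point $z$, let $q$ be a polynomial of degree $m$ that vanishes at the other $m$ points, with $\E q(g)^2=1$. Then $z=\ell(tq(t)^2)/\ell(q^2)$. The numerator is at most $C(m)+|s|$ in absolute value, and the denominator is at least $1-a$. \qed

\end{document}
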